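# On the Fourier Spectrum of Monotone Functions under Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bshouty and Tamon showed that, under a product distribution, a monotone Boolean function has only $O(\sqrt n/k)$ of its power spectrum above degree $k$. In this paper the assumption of independence is removed. Every distribution $D$ on the cube is assigned a dependence number $\kappa(D)$, which vanishes exactly for product distributions and never exceeds the dual total correlation. The main result is that, under *any* $D$, in an explicit basis that depends only on $D$, *any* monotone Boolean function has spectral weight at most
$$(1+3\kappa(D)^{1/4})^2\,\sqrt n/k$$
on degrees $k$ and above. For product distributions the basis is the usual one. The bound is optimal up to a constant factor as a function of $n$, $\kappa$ and $k\le n/32$, and no other basis does better. Two corollaries follow, with $d=\sqrt{n(1+\kappa(D))}/\epsilon$:

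—Monotone Boolean functions are PAC learnable with error $\epsilon$ under an unknown $D$ in time $n^{O(d)}$.

—Every monotone Boolean function is within error $\epsilon$ under $D$ of the sign of a polynomial of degree $O(d)$.

In particular, degree $O(\sqrt n/\epsilon)$ suffices for dense Ising models at every fixed temperature.

Categories and Subject Descriptors: F.2.1 [**Analysis of Algorithms and Problem Complexity**]: Numerical Algorithms and Problems; I.2.6 [**Artificial Intelligence**]: Learning

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Dual total correlation, Fourier transform, Ising models, monotone Boolean functions

## 1. *Introduction*

One of the basic facts of harmonic analysis on the cube is that monotonicity forces low degree. Bshouty and Tamon [1996] proved that, under a product distribution, all but $\epsilon$ of the power spectrum of a monotone function lies below degree $O(\sqrt n/\epsilon)$. Together with the algorithm of Linial et al. [1993], this gives learning in time $n^{O(\sqrt n/\epsilon)}$. The order of the degree cannot be lowered, as constructions based on the random DNF of Talagrand [1996] show [Mossel and O'Donnell 2003]. Nearly matching learning lower bounds are also known [Blum et al. 1998; Blais et al. 2015].

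Later work has therefore sought to weaken the hypothesis on the distribution. Bshouty and Tamon themselves treated mixtures of product distributions whose components are given, and Blais et al. [2010] extended polynomial regression to mixtures. Kanade and Mossel [2015] proposed using the eigenfunctions of the Glauber dynamics. The work closest to ours is that of Chandrasekaran et al. [2026], who obtain degree $\tilde O(\sqrt n/\epsilon)$ for high-temperature Ising models. They assume that every conditioning of the model satisfies a Poincaré inequality, which fails at low temperature even on the complete graph.

In this paper, we give a form of the theorem that holds for every distribution. Its one parameter is the dependence number $\kappa(D)\in[0,n\ln2]$ of Definition 3.1. Put
$$\Lambda(K)=(1+3K^{1/4})^2\sqrt n=\Theta\big(\sqrt{n(1+K)}\big).$$
Our main result (Theorem 4.4) is that every monotone function has weight at most $\Lambda(\kappa(D))/k$ on degrees $k$ and above. At $\kappa=0$ this is the Bshouty–Tamon bound $\sqrt n/k$ for Hamming degree. There are two implications, for learning and for approximation.

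—Monotone functions are learnable under every unknown $D$ with $\kappa(D)\le K$ in time $n^{O(\Lambda(K)/\epsilon)}$. For constant $\epsilon$ the time is $2^{o(n)}$ whenever $K=o(n)$.

—Under such a $D$, monotone functions are $\epsilon$-approximated by polynomial threshold functions of degree $\Lambda(K)/\epsilon$, and by circuits of size $n^{O(\Lambda(K)/\epsilon)}$.

We prove that the spectral bound is tight for every $K$, even when the low-degree functions are replaced by an arbitrary subspace of the same dimension. The exponent in the learning result is tight up to a factor of $\log n$.

As applications, a mixture of $M$ product distributions has $\kappa\le\ln M$. An Ising model with couplings of size at most $\beta/n$ has $\kappa\le\beta^2/4$, whatever the signs, the fields and the value of $\beta$. The threshold approximation also survives when such couplings are added to a high-temperature model.

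We mention two limitations. For nonproduct $D$ our basis functions are polynomials multiplied by one common positive weight. Thus we obtain mean square approximation by weighted polynomials, but only sign approximation by ordinary ones. Also, sparse graphical models typically have $\kappa=\Theta(n)$, so the main theorem and the results of Chandrasekaran et al. cover different distributions.

The proof expands $f\sqrt D$ rather than $f$, after conditioning on a few coordinates. The vector $f\sqrt D$ is essentially the quantum example of Bshouty and Jackson [1999]. Reducing dependence by conditioning is due to Montanari [2008] and Raghavendra and Tan [2012], and our use of it follows Austin [2020]. The learner fits a positive semidefinite density model, as studied by Rudi and Ciliberto [2021] and recently applied to Gaussian mixtures [arXiv:2612.38154].

Sections 2 and 3 fix the model and the notation. Section 4 proves the main theorem. Section 5 contains the algorithm and the lower bounds. Section 6 deals with threshold and circuit approximation, and Section 7 with mixtures and Ising models.

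## 2. *The Learning Model*

We use the PAC model of Valiant [1984], allowing noisy labels. The learner receives independent examples $(X,Y)$, where $X$ has distribution $D$ and $\Pr[Y\ne f(X)]\le\tau$. The noise may depend on $X$ in any way, and $\tau=0$ is the usual model. The error of a hypothesis $h$ is $\Pr_D[h\ne f]$. About $D$ the learner knows only an upper bound on $\kappa(D)$. Running times count real arithmetic operations, including square roots.

## 3. *Preliminaries*

Boolean functions map $\{0,1\}^n$ to $\{-1,+1\}$. We write $I[\cdot]$ for an indicator, $|x|$ for Hamming weight, $x_R$ for the coordinates in $R$, and $x_{-i}$ for all coordinates but the $i$th. When $i$ is understood, $f_0$ and $f_1$ are the restrictions of $f$ to $x_i=0$ and $x_i=1$. Let $N(n,k)=\sum_{j<k}\binom nj$.

Let $X$ have distribution $D$. For $i\notin R$ put
$$p_i=\Pr[X_i=1\mid X_{-i}],\qquad q_i^R=\Pr[X_i=1\mid X_R].$$
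Probabilities conditioned on null events are set to $1/2$. Entropy $H$ and binary relative entropy $\mathrm{kl}(p,q)$ use natural logarithms. If $p$ and $q$ have log-odds $\ell$ and $\ell'$, then
$$2(p-q)^2\le \mathrm{kl}(p,q)\le(\ell-\ell')^2/8.\tag{1}$$
The first inequality is Pinsker's. The second holds because $\ln(1+e^\ell)$ has second derivative at most $1/4$. Since $q_i^R=E[p_i\mid X_R]$, every function $q$ of $X_R$ with values in $[0,1]$ satisfies
$$E\,\mathrm{kl}(p_i,q)=H(X_i\mid X_R)-H(X_i\mid X_{-i})+E\,\mathrm{kl}(q_i^R,q).\tag{2}$$

*Definition* 3.1. (*Dependence number*). For $m\in[n]$, let $d_m$ be the average of $H(X_i\mid X_R)-H(X_i\mid X_{-i})$ over all pairs $(R,i)$ with $|R|=m-1$ and $i\notin R$. We set
$$\kappa(D)=\max_{m\in[n]}\ m\,d_m .$$

Conditioning reduces entropy, so $d_1\ge\dots\ge d_n\ge0$. The chain rule, applied in a random order, gives
$$\kappa(D)\le\sum_m d_m=H(X)-\sum_iH(X_i\mid X_{-i})=:\mathrm{DTC}(D)\le n\ln 2 .$$
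Here DTC is the dual total correlation of Han [1978]. Also, $\kappa(D)=0$ exactly when each coordinate is independent of the others, that is, when $D$ is a product distribution.

For $q\in[0,1]$, define two functions on $\{0,1\}$ by listing their values at $0$ and $1$:
$$v_q^0=(\sqrt{1-q},\ \sqrt q),\qquad v_q^1=(\sqrt q,\ -\sqrt{1-q}).$$

*Definition* 3.2. (*Frames*). A frame consists of a set $R\subseteq[n]$ and functions $q_i=q_i(x_R)\in[0,1]$ for $i\notin R$. Its *mismatch* is $\Delta=\sum_{i\notin R}E\,\mathrm{kl}(p_i,q_i)$. The *natural frame* on $R$ has $q_i=q_i^R$. For $a\in\{0,1\}^n$ let
$$u_a(x)=I[x_R=a_R]\prod_{i\notin R}v_{q_i(x_R)}^{a_i}(x_i),\qquad \deg(a)=|R|+\sum_{i\notin R}a_i .$$
On the support of $D$ put $\phi_a=u_a/\sqrt D$. The Fourier coefficients of $f$ are
$$\tilde f(a)=E_D[f\phi_a]=\sum_x f(x)\sqrt{D(x)}\,u_a(x).$$

On each subcube $x_R=b$, the $u_a$ with $a_R=b$ form a tensor product of orthonormal bases. Hence the $u_a$ are an orthonormal basis for counting measure, and $\sum_a\tilde f(a)^2=E_D[f^2]$. If $D$ has full support, the $\phi_a$ are an orthonormal basis of $L^2(D)$. As $\deg(a)\ge|a|$, at most $N(n,k)$ indices have degree below $k$.

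Suppose $D$ is a product distribution with means $\mu_i\in(0,1)$ and standard deviations $\sigma_i$. The natural frame on $R=\emptyset$ then gives $\deg(a)=|a|$ and $\phi_a=\prod_{a_i=1}(\mu_i-x_i)/\sigma_i$. This is the basis of Furst et al. [1991] used by Bshouty and Tamon. They also weight the degree by $\log(1/\sigma_i)$, which keeps the $\phi_a$ bounded for sampling. Our algorithm does not need this weighting.

Finally, the total influence of a Boolean function is
$$\mathrm{Inf}_D(f)=\sum_iE\big[4p_i(1-p_i)\,I[f_0\ne f_1]\big].$$

## 4. *Spectral Lemmas*

We begin by computing the spectral weight attached to one variable.

LEMMA 4.1. *For any distribution, any frame, any real function $f$ and any $i\notin R$,*
$$\sum_{a:a_i=1}\tilde f(a)^2=E\Big[\big(\sqrt{q_i(1-p_i)}\,f_0-\sqrt{(1-q_i)p_i}\,f_1\big)^2\Big].$$

PROOF. The $u_a$ with $a_i=1$ span the functions of the form $g(x_{-i})\,v^1_{q_i}(x_i)$. Another orthonormal basis of this space consists of the functions $I[x_{-i}=y]\,v^1_{q_i}(x_i)$, for $y\in\{0,1\}^{n-1}$. The inner product of $f\sqrt D$ with the one indexed by $y$ is
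$$\sqrt{\Pr[X_{-i}=y]}\,\big(\sqrt{q_i(1-p_i)}\,f_0-\sqrt{(1-q_i)p_i}\,f_1\big),$$
evaluated at $y$. Square and sum over $y$. □

LEMMA 4.2. *For any distribution, any frame and any Boolean function $f$,*
$$\sum_a\deg(a)\tilde f(a)^2\le|R|+\Big(\sqrt{\mathrm{Inf}_D(f)}+\sqrt\Delta\Big)^2 .$$

PROOF. Write $p_i=\sin^2\alpha$ and $q_i=\sin^2\beta$ with $\alpha,\beta\in[0,\pi/2]$. The expression squared in Lemma 4.1 has absolute value $|\sin(\beta-\alpha)|$ if $f_0=f_1$. Otherwise its absolute value is
$$\sin(\alpha+\beta)\le\sin2\alpha+|\sin(\beta-\alpha)|.$$
Now $\sin^22\alpha=4p_i(1-p_i)$, and Jensen's inequality gives
$$\mathrm{kl}(p_i,q_i)\ge-2\ln\Big(\sqrt{p_iq_i}+\sqrt{(1-p_i)(1-q_i)}\Big)=-\ln\cos^2(\beta-\alpha)\ge\sin^2(\beta-\alpha).$$
By Minkowski's inequality over the pairs $(i,x)$,
$$\sum_{i\notin R}E\Big[\big(\sqrt{q_i(1-p_i)}\,f_0-\sqrt{(1-q_i)p_i}\,f_1\big)^2\Big]\le\Big(\sqrt{\mathrm{Inf}_D(f)}+\sqrt\Delta\Big)^2.\tag{3}$$
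By Lemma 4.1, the left side is $\sum_a(\deg(a)-|R|)\tilde f(a)^2$. □

Monotonicity enters through the next lemma.

LEMMA 4.3. *For any distribution $D$ and any monotone Boolean function $f$,*
$$\mathrm{Inf}_D(f)\le\big(1+3\sqrt{\kappa(D)}\big)\sqrt n .$$

PROOF. We have $E[f\cdot(X_i-p_i)\mid X_{-i}]=p_i(1-p_i)(f_1-f_0)$. Monotonicity gives $f_1-f_0=2I[f_0\ne f_1]$, so
$$\mathrm{Inf}_D(f)=2E\Big[f\sum_i(X_i-p_i)\Big].\tag{4}$$
Fix an ordering of the coordinates, and let $r_i$ be the probability that $X_i=1$ given the coordinates preceding $i$. The variables $X_i-r_i$ are martingale differences of variance at most $1/4$. Their sum therefore has $L^2$ norm at most $\sqrt n/2$, and
$$\mathrm{Inf}_D(f)\le\sqrt n+2\sum_iE|p_i-r_i| .$$
Average over all orderings. By (1), (2) and concavity of the square root, the coordinate in position $m$ contributes at most $\sqrt{d_m/2}\le\sqrt{\kappa/(2m)}$ to the last sum. Since $\sum_{m\le n}m^{-1/2}\le2\sqrt n$, we get $\mathrm{Inf}_D(f)\le\sqrt n+2\sqrt{2\kappa n}$. □

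THEOREM 4.4. (MAIN THEOREM). *Let $D$ be any distribution on $\{0,1\}^n$ and let $\kappa=\kappa(D)$. There is a set $R$ of at most $\sqrt{n\kappa}$ coordinates such that, in the natural frame on $R$, for every monotone Boolean function $f$ and every $k\ge1$,*
$$\sum_{\deg(a)\ge k}\tilde f(a)^2\ \le\ \frac1k\sum_a\deg(a)\tilde f(a)^2\ \le\ (1+3\kappa^{1/4})^2\,\frac{\sqrt n}{k}.$$

PROOF. Let $m=\lfloor\sqrt{n\kappa}\rfloor+1$. As $\kappa<n$, we have $m\le n$. By (2), the average mismatch of the natural frames on sets of size $m-1$ is
$$(n-m+1)\,d_m\le n\kappa/m\le\sqrt{n\kappa}.$$
Choose $R$ with at most the average mismatch. This choice does not involve $f$ or $k$. With $t=\kappa^{1/4}$, Lemma 4.3 gives $\sqrt{\mathrm{Inf}_D(f)}\le(1+\sqrt3\,t)\,n^{1/4}$. Hence
$$|R|+\Big(\sqrt{\mathrm{Inf}_D(f)}+\sqrt\Delta\Big)^2\le\Big(t^2+\big(1+(1+\sqrt3)t\big)^2\Big)\sqrt n\le(1+3t)^2\sqrt n=\Lambda(\kappa).\tag{5}$$
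Lemma 4.2 and Markov's inequality finish the proof. □

## 5. *Learning Monotone Boolean Functions*

A learner who does not know $D$ cannot evaluate $\phi_a$, so the coefficients cannot be estimated by averaging. We first show that it is enough to evaluate the $u_a$. We then find a frame from examples, and finally we prove the lower bounds.

### 5.1. AN ALGORITHM FOR A GIVEN FRAME

Distances in this subsection refer to counting measure.

LEMMA 5.1.1. *Let $w_1,\dots,w_N$ be orthonormal functions on the cube with no common zero, which the learner can evaluate. Suppose that $\sqrt D$ and $f\sqrt D$ both have squared distance at most $\eta$ from their span. For $0<\gamma\le1/4$, in time $\mathrm{poly}(N,1/\gamma)$ and with probability at least $3/4$, one can find a hypothesis with error at most $6\eta+8\gamma+8\tau$.*

PROOF. For $z=(x,y)$ with $y=\pm1$, let $W(z)\in\mathbb R^{2N}$ have $(w_j(x))_j$ in the block indexed by $y$ and zeros in the other block. Then $\sum_zW(z)W(z)^\top=\mathrm{Id}$. So if $Q$ is positive semidefinite of trace one, $Q[z]=W(z)^\top QW(z)$ is a probability distribution on pairs $z$.

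Let
$$\psi(x,y)=\sqrt{D(x)}\,I[y=f(x)]=\tfrac12\big(1+yf(x)\big)\sqrt{D(x)},$$
and let $g(z)=c^\top W(z)$ be its projection onto the span of the coordinates of $W$. By hypothesis,
$$\|c\|\le1,\qquad\|\psi-g\|^2\le\eta,\qquad\langle\psi,g\rangle\ge1-\eta.\tag{6}$$

*The algorithm.* Draw examples $z_1,\dots,z_T$, where $T=O(N^2/\gamma^2)$. We increase their likelihood by Frank–Wolfe steps. Put $L=2N/\gamma$ and start from $Q=\mathrm{Id}/(2N)$. In each round form
$$G=\frac1T\sum_t\frac{W(z_t)W(z_t)^\top}{Q[z_t]}$$
and find a unit vector $v$ with $v^\top Gv\ge\lambda_{\max}(G)-\gamma$. If $v^\top Gv\le1+2\gamma$, stop, and let $h(x)$ be a label $y$ that maximizes $Q[x,y]$. Otherwise replace $Q$ by $(1-s)Q+sQ'$, where
$$Q'=(1-\gamma)vv^\top+\mathrm{Id}/L,\qquad s=\gamma/(4L^2).$$

*Running time.* Every $Q$ and $Q'$ has trace one and eigenvalues in $[1/L,1]$. The ratios $\rho_t=Q'[z_t]/Q[z_t]$ are therefore at most $L$. In a round that does not stop, their average is at least $(1-\gamma)(1+2\gamma)\ge1+\gamma/2$. Since
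$$\ln(1+s(\rho_t-1))\ge s(\rho_t-1)-s^2L^2,$$
the average of $\ln Q[z_t]$ grows by at least $\gamma^2/(16L^2)$. Its total growth is at most $\ln L$, so there are polynomially many rounds.

*Generalization.* At termination the sample mean of $g(z)^2/Q[z]$ is $c^\top Gc\le1+3\gamma$. We have
$$\min\big(g(z)^2/Q[z],4\big)=\int_0^4I\big[g(z)^2>\theta Q[z]\big]\,d\theta .$$
The events in the integral are linear inequalities in the entries of $\theta Q$, so they form a class of VC dimension $O(N^2)$. By the Vapnik–Chervonenkis theorem, with probability at least $3/4$ all their sample frequencies are accurate to within $\gamma/4$. Correcting the labels changes the expectation of a $[0,4]$-valued function by at most $4\tau$.

On the support of $D$ define
$$r=\frac{|g(x,f(x))|}{\sqrt{D(x)}},\qquad b=\frac{Q[x,f(x)]}{D(x)},\qquad e=I[h(x)\ne f(x)].$$
We have shown that $E_D\min(r^2/b,4)\le1+4\gamma+4\tau$.

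*The error.* By (6), $E_D[r]\ge1-\eta$ and $E_D[(r-1)^2]\le\eta$. Where $h$ errs, $Q$ gives the wrong label at least as much mass as the right one, so $E_D[(1+e)b]\le1$. Pointwise,
$$\min(r^2/b,4)+(1+e)b\ \ge\ \min\big(2r\sqrt{1+e},\,4\big)\ \ge\ 2r-(r-1)^2+e/2 .$$
To check the second inequality, note that its right side equals $3+e/2-(r-2)^2<4$. The comparison with $2r\sqrt{1+e}$ is immediate for $e=0$. For $e=1$ it reads $r^2-(4-2\sqrt2)r+1/2\ge0$, and this quadratic has negative discriminant. Taking expectations gives $2+4\gamma+4\tau\ge2-3\eta+E_D[e]/2$, as required. □

### 5.2. LEARNING WHEN THE DISTRIBUTION IS UNKNOWN

THEOREM 5.2.1. *Let $K\ge0$, let $\epsilon,\delta\in(0,1)$, and let $k=\lceil96\Lambda(K)/\epsilon\rceil$. Under any unknown $D$ with $\kappa(D)\le K$, monotone Boolean functions are learnable with error $\epsilon+10\tau$ and confidence $1-\delta$ in time*
$$\mathrm{poly}\big(n,\ N(n,k),\ 1/\epsilon,\ \log(1/\delta)\big).$$

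PROOF. We try every set $R$ of size at most $\sqrt{nK}$. There are at most $N(n,k)$ of them. For each, draw $T=4n2^{|R|}$ examples. If $t$ of these have $x_R=b$, and $S$ of those have $x_i=1$, set $\hat q_i(b)=(S+1)/(t+2)$. Apply Lemma 5.1.1, with $\gamma=\epsilon/32$ and fresh examples, to the $u_a$ of degree below $k$ in the frame $(R,\hat q)$. These have no common zero, because $|R|<k$ and $0<\hat q_i<1$.

Consider the set $R$ of Theorem 4.4. A binomial variable $S$ with parameters $t,q$ satisfies $E[1/(S+1)]\le1/((t+1)q)$. Hence, given $t$, Jensen's inequality yields
$$E\,\mathrm{kl}(q,\hat q)\le\ln E\Big[\frac{q^2}{\hat q}+\frac{(1-q)^2}{1-\hat q}\Big]\le\ln\frac{t+2}{t+1}\le\frac1{t+1}.$$
The same binomial estimate gives $E[1/(t+1)]\le1/(T\Pr[X_R=b])$. By (2), replacing $q^R$ by $\hat q$ increases the mismatch by a nonnegative amount with expectation at most $n2^{|R|}/T=1/4$. So with probability at least $3/4$ the increase is at most $1$.

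In that event, (5) and Lemma 4.2 show that every monotone function has average degree at most $(\sqrt{\Lambda(K)}+1)^2\le4\Lambda(K)$ in the estimated frame. This applies to $f$ and to the constant function $1$. Lemma 5.1.1 thus holds with $\eta=\epsilon/24$, and with probability at least $1/2$ overall we obtain error at most $\epsilon/2+8\tau$.

Repeat the procedure $O(\log(2/\delta))$ times. Estimate $\Pr[h(X)\ne Y]$ to within $\epsilon/4$ for all the hypotheses obtained, and return the best. It disagrees with $Y$ with probability at most $\epsilon+9\tau$, and so with $f$ with probability at most $\epsilon+10\tau$. □

### 5.3. LOWER BOUNDS

The hard distributions are concentrated on a thin band of middle layers. Implied constants in this subsection are absolute, and $n$ is sufficiently large.

LEMMA 5.3.1. *Let $0\le K\le n$ and $K'=\max(K,1)$. There is a permutation-invariant distribution $D$ of full support such that $\mathrm{DTC}(D)\le K$, $\Pr[|X|>3n/4]\le2e^{-n/8}$, and*
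$$\Pr[|X|=s]=\Omega\big(\sqrt{K'/n}\big)\quad\text{for all integers } s \text{ with }|s-n/2|\le\sqrt{n/K'} .$$

PROOF. For $K<1$ take the uniform distribution. Otherwise let $S=|x|-n/2$ and $D(x)\propto e^{-\beta S^2}$, where $\beta=c_0K/n$ for a small constant $c_0\le1$. Under $D$, the variable $|S|$ is stochastically smaller than under the uniform distribution. The tail bound therefore follows from Hoeffding's inequality.

The weights $e^{-\beta S^2}$ on $\mathbb Z-n/2$ have total mass $\Theta(\beta^{-1/2})$ and, once normalized, second moment $O(1/\beta)$. The law of $S$ is obtained by reweighting them by $\binom n{n/2+S}$. This factor is nonincreasing in $|S|$, so $E[S^2]=O(1/\beta)$. It is also within a constant factor of its maximum when $|S|\le\sqrt n$, which gives the bound on the layers.

The log-odds of $p_i$ is at most $\beta(2|S|+1)$ in absolute value. Using $H(X)\le n\ln2$ and (1),
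$$\mathrm{DTC}(D)\le\sum_iE\,\mathrm{kl}(p_i,1/2)=O(n\beta),$$
which is at most $K$ for small $c_0$. □

THEOREM 5.3.2. *There is a constant $c>0$ with the following property. Let $0\le K\le n$, let $D$ be as in Lemma 5.3.1, let $1\le k\le n/32$, and put*
$$\epsilon_0=c\,\min\Big(1,\frac{\sqrt{n(1+K)}}k\Big).$$

(a) *For every subspace $V\subseteq L^2(D)$ of dimension at most $N(n,k)$, some monotone Boolean function has squared distance at least $\epsilon_0$ from $V$.*

(b) *Every learner that uses at most $2^{k/2}$ examples has expected error at least $\epsilon_0$ on some monotone Boolean function, even if it knows $D$.*

PROOF. We may assume $k\ge\sqrt n$, since the case $k=\lceil\sqrt n\rceil$ implies the smaller ones. Identify points with subsets of $[n]$. Let $w=8k$, $s_0=\lfloor n/2\rfloor$ and $\theta=1/\binom{s_0}w$.

We use a random DNF in the manner of Talagrand [1996] and Blum et al. [1998]. Make each $w$-set a term independently with probability $1-e^{-\theta}$, and let $f(x)=1$ exactly when $x$ contains a term. Then
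$$\Pr[f(x)=-1]=e^{-\lambda(x)},\qquad\text{where }\lambda(x)=\theta\binom{|x|}w .$$

Let $\mathcal B=\{x:s_0-t\le|x|\le s_0\}$, where $t=\min\big(n/(8w),\frac12\sqrt{n/K'}\big)$. By Lemma 5.3.1,
$$D(\mathcal B)=\Omega\big(\min(1,\sqrt{nK'}/k)\big).$$
Descending one layer within $\mathcal B$ multiplies $\lambda$ by at least $1-4w/n$. Hence $1/2\le\lambda\le1$ on $\mathcal B$. In both parts it suffices to prove a lower bound of $\Omega(D(\mathcal B))$ on average over $f$.

(a) The covariance of $f(x)$ and $f(y)$ is
$$4e^{-\lambda(x)-\lambda(y)}\big(e^{\lambda(x\cap y)}-1\big).$$
The kernel $\lambda(x\cap y)=\theta\sum_{|T|=w}I[T\subseteq x]\,I[T\subseteq y]$ is positive semidefinite, and so are its entrywise powers. Keeping only the linear term of the exponential, we see that the covariance operator of $f$ on $L^2(D)$ dominates
$$\Gamma=\theta\sum_{|T|=w}g_T\otimes g_T,\qquad g_T(x)=e^{-\lambda(x)}I[T\subseteq x].$$
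Writing $\Pi$ for orthogonal projections, we get $E\,\mathrm{dist}(f,V)^2\ge\mathrm{tr}\big((\mathrm{Id}-\Pi_V)\Gamma\big)$.

We use the standard decomposition of the Johnson scheme [Delsarte 1973]. The functions on layer $s$ split into irreducible representations of the symmetric group, indexed by $0\le j\le\min(s,n-s)$. The $j$th has dimension $\binom nj-\binom n{j-1}\ge\binom nj/(n+1)$. The operator $\mathcal L=\sum_\pi(\mathrm{Id}-\pi)$, summed over all transpositions $\pi$, acts on it as the scalar $j(n+1-j)$.

Let $U$ be the sum, over all layers, of the components with $j\ge2k$. The operator $\Gamma$ commutes with permutations, hence with $\mathcal L$ and with $\Pi_U$. So $\Gamma$ dominates the positive semidefinite operator $\Gamma_U=\Gamma\Pi_U$. Every eigenspace of $\Gamma$ within $U$ is permutation-invariant, and thus has dimension at least
$$\frac1{n+1}\binom n{2k}\ge\frac{15^k}{n+1}\binom nk\ge2N(n,k).$$
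Here we used $\sqrt n\le k\le n/32$. It follows that $\|\Gamma_U\|\le\mathrm{tr}\,\Gamma_U/(2N(n,k))$, and therefore
$$E\,\mathrm{dist}(f,V)^2\ge\mathrm{tr}\,\Gamma_U-\dim(V)\,\|\Gamma_U\|\ge\tfrac12\mathrm{tr}\,\Gamma_U .$$

It remains to bound this trace. On a layer $s$ of $\mathcal B$, the function $g_T$ is a multiple of $u=I[T\subseteq x]$. The function $\mathcal Lu$ equals $w(n-s)$ at points containing $T$, equals $-(s-w+1)$ at points missing exactly one element of $T$, and vanishes elsewhere. There are $w(n-s)/(s-w+1)$ times as many points of the second kind as of the first. So the normalized spectral measure of $u$ for $\mathcal L$ has mean $w(n-s)$ and variance
$$w(n-s)(s-w+1)\le w(n-s)^2 .$$
By Chebyshev's inequality, at least $1-4/w\ge1/2$ of its mass lies on eigenvalues exceeding $w(n-s)/2\ge2kn$. Such eigenvalues have $j\ge2k$. Summing over $T$ and over the layers of $\mathcal B$,
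$$\mathrm{tr}\,\Gamma_U\ge\tfrac12E_D\big[I[X\in\mathcal B]\,\lambda e^{-2\lambda}\big]=\Omega(D(\mathcal B)).$$

(b) For each $w$-set contained in some sample point, tell the learner whether it is a term. This information determines the labels.

Fix $x\in\mathcal B$, and let $\lambda_1$ be $\theta$ times the number of revealed subsets of $x$. A fixed $w$-set lies in a random point with probability at most $(3/4)^w+2e^{-n/8}\le3\cdot2^{-k}$. Thus $E[\lambda_1]\le3\cdot2^{-k/2}\le1/8$, and $\lambda_1\le1/4$ with probability at least $1/2$.

Given such sample points, with probability at least $e^{-1/4}$ no revealed subset of $x$ is a term. In that case the conditional probability that $f(x)=-1$ is $e^{-(\lambda(x)-\lambda_1)}\in[e^{-1},e^{-1/4}]$. So the learner errs at $x$ with probability $\Omega(1)$. □

Applied to the span of the $\phi_a$ of degree below $k$, part (a) shows that Theorem 4.4 is optimal up to a constant factor. This remains so if $\kappa$ is replaced by the larger quantity DTC. Part (b) shows that small error $\epsilon$ requires $2^{\Omega(\min(n,\Lambda(K)/\epsilon))}$ examples.

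## 6. *Threshold and Circuit Approximations*

THEOREM 6.1. *For any distribution $D$, any monotone Boolean function $f$ and any $k\ge1$, there is a polynomial $P$ of degree less than $k$ with*
$$\Pr_D[fP\le0]\le\Lambda(\kappa(D))/k .$$

PROOF. Use the frame of Theorem 4.4 and let $g=\sum_{\deg(a)<k}\tilde f(a)u_a$. Then
$$\sum_x\big(f(x)\sqrt{D(x)}-g(x)\big)^2\le\Lambda(\kappa)/k .$$
A point with $fg\le0$ contributes at least $D(x)$ to this sum.

The weight $\omega(x)=\prod_{i\notin R}v^0_{q_i}(x_i)$ is positive on the support of $D$. On that support,
$$\frac{u_a(x)}{\omega(x)}=I[x_R=a_R]\prod_{i\notin R,\ a_i=1}\frac{q_i(a_R)-x_i}{\sqrt{q_i(a_R)(1-q_i(a_R))}},$$
where a factor with $q_i(a_R)\in\{0,1\}$ is read as zero. The right side is a polynomial of degree at most $\deg(a)$. Take $P=g/\omega$. □

COROLLARY 6.2. *Let $k=\lceil\Lambda(\kappa(D))/\epsilon\rceil$ and $N=N(n,k)$. Under $D$, every monotone Boolean function is approximated within error $\epsilon$ by a Boolean circuit of size $(nN)^{O(1)}$ and depth $O(\log(nN))$.*

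PROOF. The sign of $P$ is a threshold function of $N$ monomials. It can be written with integer weights of $O(N\log N)$ bits [Muroga 1971], and iterated addition is in $NC^1$. □

## 7. *Approximating over Mixtures and Ising Models*

Bshouty and Tamon define the convex dimension $cdim(D)$ as the least number of product distributions of which $D$ is a mixture. The following bound is known [Austin 2020, Proposition 8.1].

LEMMA 7.1. $\kappa(D)\le\mathrm{DTC}(D)\le\ln cdim(D)$.

PROOF. Let $Z$ be the index of the component. Then $\sum_iH(X_i\mid X_{-i})\ge\sum_iH(X_i\mid X_{-i},Z)=H(X\mid Z)$. Hence $\mathrm{DTC}(D)\le H(X)-H(X\mid Z)\le H(Z)$. □

Our results therefore hold with degree $O\big(\sqrt{n(1+\ln cdim(D))}/\epsilon\big)$, with no knowledge of the components. When the components are given, the reduction of Bshouty and Tamon is faster, but it yields no bound on degree.

An *Ising model* is a distribution $D(x)\propto\exp\big(\sum_{i<j}A_{ij}x_ix_j+\sum_ih_ix_i\big)$, where $A$ is symmetric with zero diagonal. Let $\|A\|_F^2=\sum_{i,j}A_{ij}^2$.

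THEOREM 7.2. *Every Ising model satisfies $\kappa(D)\le\|A\|_F^2/4$.*

PROOF. The log-odds of $p_i$ is $\ell_i=h_i+\sum_jA_{ij}x_j$. For a random set $R\subseteq[n]\setminus\{i\}$ of size $r\ge1$, put
$$\hat\ell_i=h_i+\frac{n-1}r\sum_{j\in R}A_{ij}x_j .$$
For fixed $x$ this is an unbiased estimate of $\ell_i$. Its variance is at most that of sampling with replacement, so
$$E_R\big[(\ell_i-\hat\ell_i)^2\big]\le\frac{n-1}r\sum_jA_{ij}^2.\tag{7}$$
By (1) and (2), averaging over $i$ gives $d_{r+1}\le\|A\|_F^2/(8r)$. For $R=\emptyset$, the estimate $\hat\ell_i=h_i$ and the Cauchy–Schwarz inequality give $d_1\le\|A\|_F^2/8$. □

If $|A_{ij}|\le\beta/n$, the degree in our results is $O((1+\beta)\sqrt n/\epsilon)$ for every $\beta$. On a graph of maximum degree $d$ with $|A_{ij}|\le\beta/d$, it is $O((\sqrt n+\beta n/\sqrt d)/\epsilon)$.

Lastly, the product distributions in a frame may be replaced by high-temperature models. Call an interaction matrix *$C$-regular* if its rows have $\ell_1$ norm at most $C$ and the following holds. For every Ising model $\nu$ given by one of its principal submatrices and arbitrary fields, every real function $g$ and every $k\ge1$,
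$$\min_{\deg P<k}E_\nu[(g-P)^2]\le\frac Ck\sum_iE_\nu\mathrm{Var}_\nu(g\mid X_{-i}).\tag{8}$$
Chandrasekaran et al. [2026] prove inequalities of this form for bounded-width models whose conditionings satisfy a Poincaré inequality. Here we take (8) as a hypothesis.

THEOREM 7.3. *Let $D$ be an Ising model with matrix $A=A^0+A^1$, where $A^0$ is $C$-regular and $A^1$ is arbitrary. Under $D$, every monotone Boolean function is approximated within error $\epsilon\in(0,1)$ by the sign of a polynomial of degree $O_C\big((1+\|A^1\|_F)\sqrt n/\epsilon\big)$.*

PROOF. Let $F=\|A^1\|_F$ and $r=\lceil(1+F)\sqrt n\rceil$. We may assume $r<n$.

Put $y_i=X_i-p_i$. Changing $X_i$ changes $y_j$ by at most $|A_{ij}|/4$ for $j\neq i$. Conditioning on $X_{-i}$ therefore gives $|E[y_iy_j]|\le|A_{ij}|/16$. By (4),
$$\mathrm{Inf}_D(f)^2\le n+\tfrac14\sum_{i,j}|A_{ij}|\le n(1+C+F).$$

For $|R|=r$ and $b\in\{0,1\}^R$, let $\nu_b$ be the Ising model on the remaining coordinates with couplings $A^0$ and fields
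$$h_i+\sum_{j\in R}\Big(A^0_{ij}+\frac{n-1}rA^1_{ij}\Big)b_j .$$
Let $q_i(x_{-i})$ be the conditional probability of $x_i=1$ under $\nu_{x_R}$. The log-odds of $p_i$ and $q_i$ differ by the sampling error in (7), with $A^1$ in place of $A$. So for some $R$,
$$\Delta:=\sum_{i\notin R}E\,\mathrm{kl}(p_i,q_i)\le\frac{nF^2}{8r}\le F\sqrt n .$$

Let $g_b=f(b,\cdot)\sqrt{D(b,\cdot)/\nu_b}$. Expanding the conditional variance gives
$$\sum_bE_{\nu_b}\mathrm{Var}_{\nu_b}(g_b\mid X_{-i})=E_D\Big[\big(\sqrt{q_i(1-p_i)}\,f_0-\sqrt{(1-q_i)p_i}\,f_1\big)^2\Big].$$
The proof of (3) is pointwise and applies to these $q_i$. By (8), there are polynomials $P_b$ of degree below $k$ with
$$\sum_bE_{\nu_b}[(g_b-P_b)^2]=O_C\big((1+F)\sqrt n/k\big).$$
Let $P=\sum_bI[x_R=b]P_b$, which has degree below $r+k$. Each point with $fP\le0$ contributes at least $D(x)$ to the last sum. Choosing $k=O_C((1+F)\sqrt n/\epsilon)$ proves the theorem. □
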